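# A Large-Sample Criterion for Uniform Stein-Type Improvement of Functions of a Normal Covariance Matrix, and Inadmissibility of the Sample Correlation with Six or More Unknown Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein showed that the usual estimator of a normal variance can be improved by using the sample mean. We ask which functions $\varphi(\Sigma)$ of a normal covariance matrix share this property under squared error loss. For a smooth $\varphi$ whose higher derivatives are controlled by its nonvanishing gradient, we introduce a number $\kappa$: the uniform exponential rate at which the variance of a chosen set of responses grows along the Fisher gradient lines of $\varphi$. In fixed dimension and large samples, the means of those responses improve the analogue of the best equivariant estimator uniformly in $\Sigma$ if and only if $\kappa>0$. For a single response with $m$ unknown means, $m\kappa/2$ is the exact supremum of the radii of second-order neighborhoods of that estimator whose members can all be so improved. For every $n\ge3$ residual degrees of freedom and $m\ge6$, we also give an explicit truncated estimator that strictly dominates the sample correlation coefficient. It follows that every sample partial correlation, given all the other variables, is individually inadmissible for $p\ge8$ normal variables and at least $p+2$ observations.

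*AMS 2020 subject classifications:* Primary 62C15, 62H12; Secondary 62H20, 62F12.

*Key words and phrases:* correlation coefficient, Fisher metric, inadmissibility, nuisance parameter, second-order risk, truncated estimator.

## 1 Introduction

Stein (1964) found that a sample mean with completely unknown expectation helps in estimating a normal variance. The univariate theory was developed by Brown (1968), Brewster and Zidek (1974) and Strawderman (1974). Similar improvements are known for the generalized variance (Shorrock and Zidek (1976)), for the ratio of variances of independent samples (Gelfand and Dey (1988)) and for the entropy (see Mondal and Patra (2026)). For the whole covariance matrix, they were obtained by Sinha and Ghosh (1987), by Kubokawa and Srivastava (2003) and, in high dimensions, by Tsukuma and Kubokawa (2014). These results concern parameters of scale type. They do not say what happens for a correlation, or what property of a parameter makes the means useful.

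We work in the canonical regression model used by Tsukuma and Kubokawa (2014). The rows of $X$ ($m\times p$) and $Y$ ($n\times p$) are independent, with

$$X_i\sim\mathcal N_p(\theta_i,\Sigma),\qquad Y_j\sim\mathcal N_p(0,\Sigma).\tag{1.1}$$

Here $m\ge1$, and both $\Theta=(\theta_1,\dots,\theta_m)^t$ and the positive definite $\Sigma$ are unknown. Put $V=Y^tY$, $S=X^tX$ and $\widehat\Sigma=V/n$. The risk of an estimator $\delta$ of a real parameter $\varphi(\Sigma)$ is $R(\delta)=E[(\delta-\varphi(\Sigma))^2]$.

Our main objective is a criterion for Stein's phenomenon that needs no group structure. Since $\Theta$ is arbitrary, $X$ can only indicate that $\Sigma$ is not too large. The difficulty of estimating $\varphi$ lies along its least favorable curves in the sense of Stein (1956), which are its gradient lines in the Fisher metric. The means should therefore help when these curves run out through every upper bound.

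To make this precise, let $L$ be a $p\times q$ matrix of rank $q$, and let $\kappa$ be the uniform exponential growth rate of $\operatorname{tr}L^t\Sigma L$ along the gradient lines. Let $\delta_n^0$ be the second-order analogue of the best equivariant estimator. For regular $\varphi$, fixed $p$ and $m$, and large $n$, we prove the following. The definitions are in Section 3.1.

1. The means $XL$ improve $\delta_n^0$ uniformly in $\Sigma$ if and only if $\kappa>0$. No estimator based on $V$ alone does so.
2. If $B<m\kappa/2$, one explicit correction improves every estimator based on $V$ within standardized distance $B/n$ of $\delta_n^0$. For each large $n$, the dominance is exact and holds for all $(\Sigma,\Theta)$.
3. Uniform improvement of this whole neighborhood is impossible if $B>mq\kappa/2$. Thus $m\kappa/2$ is sharp for $q=1$.

Correlations and covariances have $\kappa>0$ for suitable $L$. Regression slopes and off-diagonal entries of $\Sigma^{-1}$ have $\kappa=0$ for every $L$. Note that $\kappa=0$ excludes uniform improvement only, and is not claimed to imply admissibility.

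Several of our tools have earlier sources. Differential inequalities for second-order risk are due to Levit (1980) and Ghosh and Sinha (1981); see also Brown (1979) and Hartigan (2010). Our setting differs in that $\Theta$ cannot be estimated consistently, and this is where the improvement comes from. Averaging along orbits to obtain a Lyapunov function is standard in dynamics; see Lewowicz (1980). The converse combines the method of Blyth (1951) and Brown and Hwang (1982) with a prior of Kiefer and Schwartz (1965). Brown (1990) and Spiess (2017) improve a single regression coefficient by a different mechanism, which uses restrictions on the distribution of the regressors.

Section 2 gives results for fixed sample sizes that exhibit both kinds of behavior. Section 3 proves the criterion and works out examples. Section 4 treats mixed models and partial correlations.

## 2 Two Kinds of Behavior for Fixed Sample Sizes

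### 2.1 The correlation coefficient

Let $\rho=\sigma_{12}/\sqrt{\sigma_{11}\sigma_{22}}$ and $r=V_{12}/\sqrt{V_{11}V_{22}}$. Define

$$\hat\rho^{TR}=r-(\eta-y)_+\,r(1-r^2),\qquad y=\frac{S_{11}}{S_{11}+V_{11}},\qquad \eta=\frac{m-5}{n+m+1}.\tag{2.1}$$

**Theorem 2.1** *Let $p\ge2$, $n\ge3$ and $m\ge6$. Then $R(\hat\rho^{TR})<R(r)$ for all $(\Sigma,\Theta)$.*

**Proof.** Take $\sigma_{11}=1$. Then $S_{11}$ is a Poisson mixture of $\chi^2_{m+2j}$ variables. We condition on $j$ and on $y<\eta$, and put $N=n+m+2j$. It suffices to prove the conditional inequality

$$2E[(r-\rho)r(1-r^2)]>(\eta-y)E[r^2(1-r^2)^2].\tag{2.2}$$

Conditionally, $V_{11}\sim(1-y)\chi^2_N$. By the Bartlett decomposition,

$$\frac r{\sqrt{1-r^2}}=\frac{\rho(1-\rho^2)^{-1/2}\sqrt{V_{11}}+Z}{\chi_{n-1}},$$

where $Z\sim\mathcal N(0,1)$, $\chi_{n-1}$ and $V_{11}$ are independent. Define $\rho_1$ by $\rho_1/\sqrt{1-\rho_1^2}=\sqrt{1-y}\,\rho/\sqrt{1-\rho^2}$, and put $x=\rho_1^2$. Then

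$$\rho=\vartheta\rho_1,\qquad \vartheta=\{1-y(1-x)\}^{-1/2}\ge1.$$

Passing to polar coordinates and integrating out $V_{11}$ shows that the density of $r$ is proportional to

$$(1-r^2)^{(n-3)/2}\sum_{k\ge0}\frac{(2\rho_1r)^k}{k!}\,\Gamma\Big(\frac{N+k}2\Big)\Gamma\Big(\frac{n+k}2\Big).$$

For $i\ge0$, write $a=N/2+i$ and $b=n/2+i$, and set

$$c_i=\frac{(i+1/2)\Gamma(a)}{i!\,b(b+1)},\qquad h_i=\frac{i(b+1)}{i+1/2}\cdot\frac{\Gamma(a-1/2)\Gamma(b-1/2)}{\Gamma(a)\Gamma(b)},$$

with $c_{-1}=0$. Termwise integration gives, for a common constant $C>0$,

$$\begin{aligned}
E[r^2(1-r^2)]&=C\sum_i c_ix^i,\\
\rho_1E[r(1-r^2)]&=C\sum_i c_ix^ih_i,\\
E[r^2(1-r^2)^2]&=C\sum_i c_ix^i\,\frac{n+1}{2(b+2)}.
\end{aligned}$$

We need two bounds on the coefficients. For $v>3/4$, the quantity $(v-3/4)\Gamma(v-1/2)^2/\Gamma(v)^2$ increases when $v$ is replaced by $v+1$, and it tends to one. It is therefore at most one. Also $i\le b-3/2$, so

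$$\Big\{\frac{i(b+1)}{i+1/2}\Big\}^2\le\Big(b+\frac12-\frac1{b-1}\Big)^2\le\Big(b+\frac12\Big)^2-2\le\Big(b+\frac74\Big)\Big(b-\frac34\Big).$$

Hence $h_i^2\le(b+7/4)/(a-3/4)$. Next,

$$\frac{c_{i-1}}{c_i}=\frac{i(i-1/2)(b+1)}{(i+1/2)(a-1)(b-1)}\ge\frac{i-1}{a-3/4}.$$

These two bounds yield

$$1-h_i^2\ge\frac{N-n-5}{2(a-3/4)},\qquad 1-\frac{c_{i-1}}{c_i}\le\frac{N+1}{2(a-3/4)}.\tag{2.3}$$

Now use $2-2\vartheta h_i\ge1-\vartheta^2h_i^2$, then (2.3), and then $N-n-5\ge\eta(N+1)$. The left side of (2.2) is at least

$$\begin{aligned}
C\vartheta^2\sum_i c_ix^i\{1-h_i^2-y(1-x)\}
&=C\vartheta^2\sum_i c_ix^i\Big\{1-h_i^2-y\Big(1-\frac{c_{i-1}}{c_i}\Big)\Big\}\\
&\ge C(\eta-y)\sum_i c_ix^i\frac{N+1}{2(a-3/4)}.
\end{aligned}$$

Finally,

$$\frac{N+1}{2(a-3/4)}>\frac{N+1}{N+1+2i}\ge\frac{n+1}{n+1+2i}>\frac{n+1}{2(b+2)},$$

which proves (2.2). $\square$

With many means, the relative gain does not vanish. Fix $\Sigma$, take $\Theta=0$, and let $n\to\infty$ with $m/(n+m)\to\alpha\in(0,1)$. The variables $\sqrt n(r-\rho)/(1-\rho^2)$ and $\sqrt n(\eta-y)$ have bounded fourth moments. By the delta method, their limit is centered normal with variances $1$ and $2\alpha(1-\alpha)^2$ and covariance $\alpha(1-\alpha)\rho$. Therefore

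$$R(\hat\rho^{TR})/R(r)\longrightarrow1-\alpha^2(1-\alpha)\rho^2.$$

### 2.2 Parameters for which the means can be ignored

The next proposition is a direct application of the prior of Kiefer and Schwartz (1965). We include it for contrast.

**Proposition 2.1** *Let $p\ge2$ and let $m$ be arbitrary.*

(a) *If $p-1<c<n-p-3$, then $c(V^{-1})_{12}$ is admissible for $(\Sigma^{-1})_{12}$.*

(b) *Restrict $\Sigma$ to have a simple largest eigenvalue, with unit eigenvector $h$. For every $n\ge1$, the leading eigenvector of $V$ is admissible among unit vector estimators $\hat h$ under the loss $1-(\hat h^th)^2$.*

**Proof.** Given a prior supported on $\Sigma\le I$, let the $\theta_i$ be independent $\mathcal N_p(0,2I-\Sigma)$. Then $X$ is independent of $(\Sigma,V)$, so the Bayes rule ignores $X$. All sampling distributions are equivalent, so it suffices to exhibit each estimator as a unique Bayes rule with finite Bayes risk.

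For (a), give $\Omega=\Sigma^{-1}$ a density proportional to $|\Omega|^{-n/2}|\Omega-I|^{(c-p-1)/2}$ on $\Omega>I$. Under the stated bounds, this matrix beta law is proper and has finite second moments. The posterior law of $\Omega-I$ is $\mathcal W_p(c,V^{-1})$, which gives the claim.

For (b), take $\Sigma^{-1}=2I-hh^t$ with $h$ uniform on the sphere. Let $l_1>l_2\ge\cdots\ge l_p$ be the eigenvalues of $V$. In its eigenbasis, the posterior density is proportional to $\exp(\sum_il_ih_i^2/2)$. Sign changes show that $E[hh^t\mid V]$ is diagonal, and exchanging coordinates shows that its first entry is strictly the largest. The Bayes rule is thus the leading eigenvector, uniquely up to sign. $\square$

## 3 A Criterion for General Parameters

### 3.1 Notations and preliminaries

Let $\mathcal P$ be the cone of positive definite matrices. It is complete under the Fisher metric $\|Z\|_\Sigma^2=\frac12\operatorname{tr}[(\Sigma^{-1}Z)^2]$. For a smooth function $f$ on $\mathcal P$, we use the following notation:

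- $f'$ is the symmetric matrix with $df(Z)=\operatorname{tr}f'Z$;
- $|f|_j(\Sigma)$ is the norm, relative to $\|\cdot\|_\Sigma$, of the ordinary $j$-th differential, and $|f|_0=|f|$;
- $\Delta f=\sum_id^2f(E_i,E_i)$, where $\{E_i\}$ is an orthonormal basis for $\|\cdot\|_\Sigma$.

We call $\varphi$ **regular** if it is smooth and there are constants $C_j$ such that, throughout $\mathcal P$,

$$w:=|\varphi|_1=\{2\operatorname{tr}[(\Sigma\varphi')^2]\}^{1/2}>0,\qquad |\varphi|_j\le C_jw\quad(j\ge2).$$

Here $w^2/n$ is the asymptotic variance of $\varphi(\widehat\Sigma)$. Throughout this section, $\varphi$ is regular and $p$, $m$ and $L$ are fixed.

Let $\xi=2\Sigma\varphi'\Sigma/w$ be the unit gradient field, $D$ the derivative along $\xi$, and $\gamma_s$ the flow of $\xi$. The flow exists for all real $s$ by completeness, and $D\varphi=w$. The Leibniz and chain rules show that each $|w|_j/w$ is bounded, as is each differential of $\xi$ in the Fisher norms. By Gronwall's inequality, each differential of $\gamma_s$ is bounded in these norms, uniformly in $\Sigma$ and in bounded ranges of $s$.

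Put $\tau(\Sigma)=\operatorname{tr}L^t\Sigma L$ and $\ell=\log\tau$. Then $|\ell|_1\le\sqrt2$, and each $|\ell|_j$ with $j\ge2$ is bounded. Define

$$\Lambda(T)=\inf_{\Sigma\in\mathcal P}\ \max_{|s|\le T}\{\ell(\gamma_s\Sigma)-\ell(\Sigma)\}.$$

This function is nonnegative and nondecreasing. Restarting the flow at a maximizing point shows that $\Lambda(T+T')\ge\Lambda(T)+\Lambda(T')$. Hence the **escape rate**

$$\kappa=\lim_{T\to\infty}\frac{\Lambda(T)}T=\sup_{T>0}\frac{\Lambda(T)}T\in[0,\sqrt2]\tag{3.1}$$

exists. It is positive exactly when, from every $\Sigma$, the gradient line doubles $\tau$ within a fixed time in at least one direction.

Our reference estimator is

$$\delta_n^0=\varphi(\widehat\Sigma)-\frac1n\Big(Dw+\frac12\Delta\varphi\Big)(\widehat\Sigma).\tag{3.2}$$

For $p=1$, it equals $(1-2/n)V/n$ when $\varphi=\sigma^2$ and $(n-4)/V$ when $\varphi=\sigma^{-2}$. These agree with the best equivariant estimators up to relative error $O(n^{-2})$.

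For $B\ge0$, let $\mathcal D_n(B)$ be the class of all measurable $\delta(V)$ such that

$$|\delta-\delta_n^0|\le Bw(\widehat\Sigma)/n.$$

The plug-in estimator $\varphi(\widehat\Sigma)$ belongs to this class for some fixed $B$.

To measure improvement, let $G_n(\delta)$ be the supremum of the $c\ge0$ for which some estimator $\delta^*(V,XL)$ satisfies

$$R(\delta^*)\le R(\delta)-\frac{c\,w(\Sigma)^2}{n^2}\,\mathbf 1\{\|\Theta L\|^2\le\tau(\Sigma)\}\quad\text{for all }(\Sigma,\Theta).\tag{3.3}$$

Here $\|\cdot\|$ is the Frobenius norm. We say that $XL$ **uniformly improves** a sequence $\delta_n$ if $\liminf_n G_n(\delta_n)>0$. Thus the risk never increases, and it falls by a fraction of order $1/n$, uniformly in $\Sigma$, when the means are of moderate size. This is the order of gain of Stein's original estimator for fixed $m$.

**Lemma 3.1** *Let $v>0$ and $u$ be smooth, with $|\log v|_1\le K$ and $|u|_j\le Kv$ for $j=0,1,2$. There are $C$ and $n_0$, depending only on $K$, $p$ and $\varphi$, such that for $n\ge n_0$ and all $\Sigma$,*

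$$E|u(\widehat\Sigma)-u(\Sigma)|\le Cv/\sqrt n,\tag{3.4}$$

$$\big|\,nE[(\delta_n^0-\varphi)u(\widehat\Sigma)]-w^2D(u/w)\,\big|\le Cwv/\sqrt n.\tag{3.5}$$

*Functions written without an argument are evaluated at $\Sigma$.*

**Proof.** Put $Z=\widehat\Sigma-\Sigma$ and $Q=\operatorname{tr}\Sigma^{-1}\widehat\Sigma+\operatorname{tr}\widehat\Sigma^{-1}\Sigma$. In an orthonormal basis, $Z$ has mean zero and covariance $n^{-1}I$, and $E\|Z\|_\Sigma^j=O(n^{-j/2})$. Every fixed moment of $Q$ is bounded for large $n$. None of these moments depends on $\Sigma$.

Along the segment from $\Sigma$ to $\widehat\Sigma$, the eigenvalues relative to $\Sigma$ lie in $[Q^{-1},Q]$. Hence $v$, $w$ and the Fisher norms change by at most a fixed power of $Q$. Taylor's theorem gives (3.4), and also

$$\{\varphi(\widehat\Sigma)-\varphi\}u(\widehat\Sigma)=u\,d\varphi(Z)+d\varphi(Z)\,du(Z)+\tfrac12u\,d^2\varphi(Z,Z)+O(wvQ^C\|Z\|_\Sigma^3).$$

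Therefore $n$ times its expectation is $wDu+\frac12u\Delta\varphi+O(wv/\sqrt n)$. Apply (3.4) to $(Dw+\frac12\Delta\varphi)u$ with weight $wv$, and subtract. The remaining main term is $wDu-uDw=w^2D(u/w)$. $\square$

The same Taylor bounds show that $R(\delta)=\{1+o(1)\}w^2/n$, uniformly in $\Sigma$ and in $\delta\in\mathcal D_n(B)$.

### 3.2 A key inequality

The next inequality is the main property of $X$ that we use. Like the key inequality of Tsukuma and Kubokawa (2014), it reduces an arbitrary mean matrix to the central case.

**Lemma 3.2** *Let $0<a<m/2$ and $\lambda>0$. There is $M>0$ such that, for all $(\Sigma,\Theta)$, the variable $x=\|XL\|^2/\tau(\Sigma)$ satisfies*

$$E[(1+Mx/\lambda)^{-a}]\ge\tfrac12\lambda^aE[(1+Mx)^{-a}].$$

**Proof.** We can write $x$ as a weighted sum of $q$ independent noncentral $\chi^2_m$ variables, with largest weight at least $1/q$. Consequently

$$E[e^{-zx}]=(1+2z/q)^{-m/2}J(z),$$

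where $J$ is nonincreasing and $J(0)=1$. Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $z^{a-1}(1+2z/q)^{-m/2}$. It exists because $a<m/2$. The gamma integral and Chebyshev's inequality for monotone functions give, for $y>0$,

$$\frac{E[(x+y)^{-a}]}{E[x^{-a}]}=\frac{\int e^{-yz}J(z)\,d\mu}{\int J(z)\,d\mu}\ge\int e^{-yz}\,d\mu.$$

Choose $M$ so that the last integral is at least $1/2$ for $y=\lambda/M$. Then

$$E[(1+Mx/\lambda)^{-a}]=\lambda^aM^{-a}E[(x+\lambda/M)^{-a}]\ge\tfrac12\lambda^aE[(Mx)^{-a}],$$

and the lemma follows. $\square$

### 3.3 A method of improvement

For positive constants $a$, $M$ and $T$, define

$$F(\Sigma,X)=\Big(1+\frac{M\|XL\|^2}{\tau(\Sigma)}\Big)^{-a},\qquad k(s)=\operatorname{sgn}(s)\,e^{-B|s|}\Big(1-\frac{|s|}T\Big),$$

$$H(\Sigma,X)=-\int_{-T}^Tk(s)F(\gamma_s\Sigma,X)\,ds.$$

The factor $F$ resembles the smooth shrinkage factors of Strawderman (1974). The improved estimator is

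$$\delta^*=\delta+\frac\varepsilon n\,w(\widehat\Sigma)H(\widehat\Sigma,X).\tag{3.6}$$

**Theorem 3.1** *Let $\varphi$ be regular and $0\le B<m\kappa/2$. There are positive $a,M,T,\varepsilon$ and $n_0$ such that, for every $n\ge n_0$, every $\delta\in\mathcal D_n(B)$ and all $(\Sigma,\Theta)$,*

$$R(\delta)-R(\delta^*)\ge\frac{\varepsilon w^2}{n^2}\Big\{1+M\Big(m+\frac{\|\Theta L\|^2}{\tau}\Big)\Big\}^{-a}.\tag{3.7}$$

*In particular, every member of $\mathcal D_n(B)$ is then inadmissible.*

**Proof.** Choose $a<m/2$ with $a\kappa>B$. By (3.1), we can choose $T\ge1$ such that $\lambda=\exp\{\Lambda(T)-\sqrt2\}$ satisfies

$$\lambda^ae^{-BT}/T\ge6.\tag{3.8}$$

Take $M$ from Lemma 3.2.

The kernel $k$ vanishes at $\pm T$ and jumps by $2$ at zero. Elsewhere, $k'=-B|k|-e^{-B|s|}/T$. Since $D(F\circ\gamma_s)=\partial_s(F\circ\gamma_s)$ and $|H|\le\int|k|\,F\circ\gamma_s\,ds$, integration by parts gives

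$$DH+B|H|\le2F-\frac1T\int_{-T}^Te^{-B|s|}F(\gamma_s\Sigma,X)\,ds.\tag{3.9}$$

Because $|D\ell|\le\sqrt2$, for each $\Sigma$ there is an interval of length one in $[-T,T]$ on which $\tau(\gamma_s\Sigma)\ge\lambda\tau(\Sigma)$. By Lemma 3.2 and (3.8), the subtracted term in (3.9) has expectation at least $3E[F]$. Hence

$$E[DH+B|H|]\le-E[F].\tag{3.10}$$

We now expand the risk conditionally on $X$. As a function of $\ell$, $\log F$ has bounded derivatives of every positive order, uniformly in $X$. The bounds on the flow therefore give

$$0<F\le1,\qquad|\log F|_1\le C,\qquad|H|_j\le CF\quad(j=0,1,2),$$

with $C$ independent of $\Sigma$ and $X$.

Apply (3.5) to $u=wH$ with weight $wF$, and apply (3.4) to $w^2H$ with weight $w^2F$. Together with $|H|\le C$ and $\delta\in\mathcal D_n(B)$, this yields

$$\begin{aligned}
nE[(\delta-\varphi)(wH)(\widehat\Sigma)\mid X]&\le w^2\{DH+B|H|+CF/\sqrt n\},\\
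E[(wH)^2(\widehat\Sigma)\mid X]&\le Cw^2F.
\end{aligned}$$

Integrating over $X$ and using (3.10), we obtain

$$\frac{n^2}{w^2}\{R(\delta^*)-R(\delta)\}\le\varepsilon\{-2+C\varepsilon+2C/\sqrt n\}E[F].$$

For small $\varepsilon$ and large $n$, the right side is at most $-\varepsilon E[F]$. Since $E\|XL\|^2=m\tau+\|\Theta L\|^2$, Jensen's inequality gives (3.7). $\square$

### 3.4 The converse

The competing estimators in the next theorem are arbitrary measurable functions of $(V,XL)$.

**Theorem 3.2** *Let $\varphi$ be regular, and let $n\to\infty$.*

(a) *If $\kappa=0$, then $G_n(\delta_n^0)\to0$.*

(b) *If $B>mq\kappa/2$, then $\inf_{\delta\in\mathcal D_n(B)}G_n(\delta)\to0$.*

(c) *If the competitors in (3.3) may depend only on $V$, then $G_n(\delta_n^0)\to0$ whatever the value of $\kappa$.*

**Proof.** Fix $B\ge0$ and $T\ge2$.

*Step 1: a tube of slowly escaping lines.* Since $\Lambda(T)\le\kappa T$, there is a $\Sigma_0$ with $\ell(\gamma_s\Sigma_0)<\ell(\Sigma_0)+\kappa T+1$ for $|s|\le T$. Take a neighborhood $\mathcal Z$ of $\Sigma_0$ in the level set $\{\varphi=\varphi(\Sigma_0)\}$, so small that for $\zeta\in\mathcal Z$,

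$$\begin{aligned}
\ell(\gamma_s\zeta)&<\ell(\Sigma_0)+\kappa T+1&&(|s|\le T),\\
\ell(\gamma_s\zeta)&>\ell(\Sigma_0)-2&&(|s|\le1).
\end{aligned}$$

Because $D\varphi>0$, the pairs $(s,\zeta)$ are smooth coordinates on the open set

$$\mathcal U=\{\gamma_s\zeta:|s|<T,\ \zeta\in\mathcal Z\},$$

and $D=\partial_s$ there. When $p=1$, the coordinate $\zeta$ is absent.

Let $b$ be any measurable function on $\mathcal P$ with $|b|\le B$ and $b=-B\tanh s$ on $\mathcal U$. Put

$$\delta_n=\delta_n^0+(wb)(\widehat\Sigma)/n\in\mathcal D_n(B),\qquad\pi(s)=(\cosh s)^{-B}.$$

Thus $b=\pi'/\pi$ on $\mathcal U$.

*Step 2: removing the means.* Suppose that $\delta^*$ satisfies (3.3) for $\delta_n$ with constant $c$. Put $K=2e^{\kappa T+1}\tau(\Sigma_0)$. For $\Sigma\in\mathcal U$, let the rows of $\Theta L$ be independent $\mathcal N_q(0,KI-L^t\Sigma L)$. The rows of $XL$ are then independent $\mathcal N_q(0,KI)$, whatever the value of $\Sigma$. For $|s|\le1$,

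$$P\{\|\Theta L\|^2\le\tau(\Sigma)\}\ge P\{K\chi^2_{mq}\le e^{-2}\tau(\Sigma_0)\}\ge c_0e^{-mq\kappa T/2}=:p_T,$$

where $c_0>0$ depends only on $mq$.

Average $\delta^*$ over this law of $XL$, and call the result $\delta_n+g(V)$. By Jensen's inequality,

$$E[g^2+2g(\delta_n-\varphi)]\le-c\,p_T\,n^{-2}w^2\,\mathbf 1\{|s|\le1\}\qquad(\Sigma\in\mathcal U).\tag{3.11}$$

In particular, $E[g^2]\le4R(\delta_n)$.

*Step 3: integration by parts in the parameter.* Let $\psi\ge0$ be smooth, compactly supported in $(-T,T)$, and equal to one on $[-1,1]$. Let $\chi\ge0$ be smooth and compactly supported in $\mathcal Z$, with $\int\chi^2d\zeta=1$. Write $\Omega=\Sigma^{-1}$, and define a smooth, compactly supported $f\ge0$ by

$$f^2w^2\,d\Omega=\pi(s)\psi(s)^2\chi(\zeta)^2\,ds\,d\zeta.$$

For fixed $\widehat\Sigma$, regard

$$A=\int_0^1\varphi'\big(\Sigma+x(\widehat\Sigma-\Sigma)\big)\,dx$$

as a vector field in the variable $\Omega$. The derivative of the Wishart log likelihood along $A$ is

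$$\frac n2\operatorname{tr}A(\Sigma-\widehat\Sigma)=-\frac n2\{\varphi(\widehat\Sigma)-\varphi(\Sigma)\}.$$

Integration by parts in $\Omega$ therefore gives the exact identity

$$n\int f^2E[g(\delta_n-\varphi)]\,d\Omega=\int fE[g\,\Xi(\Sigma,\widehat\Sigma)]\,d\Omega,\tag{3.12}$$

where

$$\Xi(\Sigma,\widehat\Sigma)=4\,\partial_Af+2f\operatorname{div}_\Omega A+f(\Sigma)\,\big(wb-Dw-\tfrac12\Delta\varphi\big)(\widehat\Sigma).$$

The function $\Xi$ does not depend on $n$. It vanishes where $f(\Sigma)=0$, since $df=0$ there. It is bounded by a polynomial in $\operatorname{tr}\widehat\Sigma+\operatorname{tr}\widehat\Sigma^{-1}$, and it is continuous on $\mathcal U\times\mathcal U$. So for large $n$, (3.12) is valid whenever $\int f^2E[g^2]\,d\Omega<\infty$.

Integrate (3.11) against $f^2d\Omega$, and use (3.12) together with $(fg)^2+2fg\,\Xi/n\ge-\Xi^2/n^2$. We obtain

$$G_n(\delta_n)\,p_T\int_{-1}^1\pi\,ds\le\int E[\Xi^2]\,d\Omega\longrightarrow\int\Xi_0^2\,d\Omega,\tag{3.13}$$

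where $\Xi_0(\Sigma)=\Xi(\Sigma,\Sigma)$. The convergence follows from uniform integrability.

*Step 4: evaluating the limit.* Take $g=(wh)(\widehat\Sigma)$ in (3.12), with $h$ smooth and compactly supported in $\mathcal U$. Letting $n\to\infty$ and using Lemma 3.1 gives

$$\int fwh\,\Xi_0\,d\Omega=\int(\partial_sh+bh)\,\pi\psi^2\chi^2\,ds\,d\zeta=-2\int h\,\pi\psi\psi'\chi^2\,ds\,d\zeta.$$

Hence $\Xi_0=-2fw\psi'/\psi$ where $f>0$, and (3.13) becomes

$$\limsup_{n\to\infty}G_n(\delta_n)\le\frac{4\int\pi(\psi')^2\,ds}{p_T\int_{-1}^1\pi\,ds}.\tag{3.14}$$

For (a), take $B=0$, so that $\delta_n=\delta_n^0$ and $p_T=c_0$. Choose $\psi$ with $\int(\psi')^2\le C/T$, and let $T\to\infty$. For (c), the same argument applies with $p_T=1$, because the risk of the competitor does not depend on $\Theta$.

For (b), choose $\psi=1$ on $[-T+1,T-1]$ with $|\psi'|\le2$. The right side of (3.14) is then $O(e^{-(B-mq\kappa/2)T})$, which tends to zero as $T\to\infty$. $\square$

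Theorems 3.1 and 3.2 together give the criterion.

**Corollary 3.1** *For regular $\varphi$ and fixed $p$ and $L$, the following are equivalent:*

1. *$\kappa>0$.*
2. *$XL$ uniformly improves $\delta_n^0$ for some $m\ge1$.*
3. *$XL$ uniformly improves $\delta_n^0$ for every $m\ge1$.*
4. *For each $B\ge0$ and all sufficiently large $m$, $XL$ uniformly improves every sequence $\delta_n\in\mathcal D_n(B)$.*

*If $q=1$, every sequence in $\mathcal D_n(B)$ is uniformly improved when $B<m\kappa/2$, and some sequence is not when $B>m\kappa/2$.*

For $\kappa>0$, these theorems leave the range $m\kappa/2\le B\le mq\kappa/2$ undecided. It is a single point when $q=1$.

### 3.5 Examples

The flow is easy to compute, because $wDf$ is the asymptotic covariance of $\sqrt n\,f(\widehat\Sigma)$ and $\sqrt n\,\varphi(\widehat\Sigma)$. Let $e_i$ denote the coordinate vectors. Except in (3), regularity follows directly by expanding $\varphi(P(I+Z)P^t)$ in $Z$, where $\Sigma=PP^t$ with $P$ lower triangular.

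**(1) A variance.** For $\varphi=\sigma_{11}$ and $L=e_1$, we have $D\ell=\sqrt2$, so $\kappa=\sqrt2$. The critical radius $m/\sqrt2$ is the limiting standardized distance between $V_{11}/(n+2)$ and $V_{11}/(n+m+2)$. These are the two divisors in Stein's estimator.

**(2) The generalized variance.** For $\varphi=|\Sigma|$ or $\log|\Sigma|$, we have $\xi=\sqrt{2/p}\,\Sigma$. Hence $\kappa=\sqrt{2/p}$ for every $L$.

**(3) The correlation.** Let $z=\operatorname{artanh}\rho$. From $\sinh z=\sigma_{12}(\sigma_{11}\sigma_{22}-\sigma_{12}^2)^{-1/2}$ we get $|\sinh z|_j\le C_j\cosh z$. By the chain rule, $z$ and $\rho$ are regular, with $w=1$ and $w=1-\rho^2$ respectively. They have the same flow, along which

$$Dz=1,\qquad D\log\sigma_{11}=D\log\sigma_{22}=\tanh z.$$

For $L=e_1$, $e_2$ or $(e_1,e_2)$, this gives $\Lambda(T)=\log\cosh T$ and $\kappa=1$.

For $\varphi=z$, the reference estimator is the usual bias-corrected Fisher transform $\operatorname{artanh}r-r/(2n)$. It is therefore inadmissible for large $n$ even in an ordinary sample with one unknown mean vector.

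For $\varphi=\rho$, we have $\delta_n^0=r+5r(1-r^2)/(2n)$, so $r\in\mathcal D_n(5/2)$. Theorem 3.1 then requires $m\ge6$, in agreement with Theorem 2.1. Conversely, $r$ has the form used in the proof of Theorem 3.2, with $\Sigma_0=I$, $s=z$ and $B=5/2$. Hence $G_n(r)\to0$ for these choices of $L$ whenever $mq\le4$.

**(4) A covariance.** For $\varphi=\sigma_{12}$,

$$Dz=(1+\rho^2)^{-1/2},\qquad D\log\sigma_{11}=2\rho(1+\rho^2)^{-1/2}.$$

In the direction in which $|z|$ increases, we have $|z|\ge|s|/\sqrt2$. The growth rate of $\log\sigma_{11}$ therefore tends to $\sqrt2$ uniformly, and $\kappa=\sqrt2$ for $L=e_1$.

**(5) A regression slope.** For $\varphi=\sigma_{12}/\sigma_{11}$, the gradient line through $I$ has $\sigma_{12}=s$ and $\sigma_{22}=1+s^2$, with all other entries constant. The growth is polynomial, so $\kappa=0$ for every $L$.

**(6) An entry of the precision matrix.** For $\varphi=(\Sigma^{-1})_{12}$, the field $\xi$ is proportional to $e_1e_2^t+e_2e_1^t$. The flow preserves $\operatorname{tr}\Sigma$, so $\kappa=0$ for every $L$. This agrees with Proposition 2.1(a).

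## 4 Extensions

### 4.1 Linear mixed models

Suppose that the $\theta_i$ in (1.1) are independent $\mathcal N_p(0,\Sigma_A)$, so that $\Sigma$ is the within-group covariance matrix. Conditioning on $\Theta$ shows that (2.1) strictly dominates the within-group sample correlation for $n\ge3$ and $m\ge6$. By Jensen's inequality, Theorem 3.1 also holds, with $\|\Theta L\|^2$ replaced by $m\operatorname{tr}L^t\Sigma_AL$. Proposition 2.1 remains valid, since its priors amount to setting $\Sigma_A=2I-\Sigma$.

### 4.2 Partial correlations

In an ordinary multivariate sample, the variables that are partialled out supply the unknown means. Consider $N$ independent observations from $\mathcal N_p(\mu,\Sigma)$, with both parameters unknown. Let $r$ be the sample partial correlation of variables 1 and 2 given variables $3,\dots,p$. Let $R_1^2$ be the squared sample multiple correlation of variable 1 with variables $3,\dots,p$.

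**Corollary 4.1** *If $p\ge8$ and $N\ge p+2$, then*

$$r-\Big(\frac{p-7}N-R_1^2\Big)_+r(1-r^2)$$

*has strictly smaller mean squared error than $r$ for the population partial correlation, for all $(\mu,\Sigma)$.*

**Proof.** Center the data and condition on variables $3,\dots,p$. After an orthogonal transformation, the first two variables follow model (1.1) with $m=p-2$ and $n=N-p+1$. The covariance matrix in that model is the partial covariance matrix, which does not depend on the conditioning values. Also $y=R_1^2$ and $\eta=(p-7)/N$. Apply Theorem 2.1 and integrate. $\square$

This estimator is invariant under changes of location and scale of each variable. Applying it to every pair improves each off-diagonal entry of the sample partial correlation matrix separately.
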